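# AN EXACT SOLUTION TO GAUSSIAN LINEAR PROGRAMS IN POLYLOGARITHMICALLY MANY DAMPED AFFINE SCALING STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei proved that the affine scaling method, with a test on its multiplier estimates, solves a nondegenerate linear programming (LP) problem exactly after finitely many iterations. We bound the number of iterations on Todd's random model: $A$ is an $m\times n$ Gaussian matrix with $m/n$ bounded away from 0 and 1, $b=Ae$, $c=e$, and the starting point is $e$. For every $K$ there is a $C$ such that, for large $n$ and with probability at least $1-n^{-K}$, every step fraction $\alpha\le\log^{-C}n$ gives the exact primal and dual solutions within $\alpha^{-1}\log^Cn$ iterations. Only the stopping test is changed, and no centering step is taken.

## § 1. Introduction

The affine scaling method of Dikin [1] moves along a scaled projected gradient, a fraction $\alpha$ of the way to the boundary. Wei [2, Theorem 4.4] showed that, under primal nondegeneracy and uniqueness of the optimum, its multiplier estimates reveal the optimal basis after finitely many iterations. His theorem does not say how many.

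Later work removed nondegeneracy from the convergence theory for $\alpha\le2/3$ [3], showed that convergence can fail for $\alpha$ near 1 [4], and found trajectories that pass near exponentially many vertices [5]. A primal-dual variant with very short steps is polynomial [6], but we know of no published polynomial bound for Wei's iteration. Finite termination was quantified for methods that control their distance to the central path [7, 8]. On Todd's Gaussian models [9], Ye [10] proved that $O(\sqrt n\log n)$ iterations suffice with high probability; see also [11]. Smaller counts were predicted heuristically in [12]. The recent method of Jiang, Kyng and Zöcklein [13] has logarithmically many outer iterations, but recenters in each by a long sequence of coordinate steps.

This paper replaces "finitely many" by "polylogarithmically many" for Wei's own iterates on the random model described in the abstract. Each iteration solves at most three linear systems of order $m$. The step fraction may be inverse polylogarithmic. We make no claim about worst-case data, or about the iteration count for constant $\alpha$.

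The difficulty is that the method never corrects its errors. Each error depends on $A$ and on all earlier errors, and is passed through projections that can magnify the maximum norm by $\sqrt n$. We construct norms that dominate the maximum norm, respect componentwise products, and make these projections polylogarithmically bounded.

Several ideas are borrowed. The relation between affine scaling and barrier trajectories is classical [14]. The vector $Z$ below is modeled on Gordon's auxiliary problem [15]. Our resampling argument is related to the leave-one-out method [16], and expansions over trees are used in numerical integration and message passing [17, 18].

Section 2 constructs the norms. Section 3 shows that the iterates follow the central path. Section 4 gives the stopping test and the main result, Theorem 4.2.

## § 2. Estimates on the Central Path

Fix $\kappa\in(0,1/2]$ and an integer $K\ge1$. Let $\kappa n\le m\le(1-\kappa)n$ and $d=n-m$, and let $A$ be $m\times n$ with independent standard normal entries. With $e=(1,\dots,1)^T$, $b=Ae$ and $c=e$, the problem is
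$$\text{Minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0.\tag{2.1}$$
The subspace $W=\ker A$ is uniformly distributed.

Products and quotients of vectors are componentwise, and $|\cdot|$ is the Euclidean norm. Throughout, $n$ is large, and the positive constants $C,\gamma$ depend only on $\kappa,K$ and may change. We write $u\lesssim v$, or $u=\tilde O(v)$, if $|u|\le v\log^Cn$. An event is *negligible* if its probability is at most $\exp(-\gamma\log^2n)$, and *rare* if it is at most $\exp(-\gamma\log^4n)$.

For $t\ge1$ put $\mu=1/t$ and $\delta=\sqrt\mu+1/n$. The central path is the unique positive solution $x=x(t)$, $s=s(t)$ of
$$x-e\in W,\qquad s-e\in W^\perp,\qquad xs=\mu e.\tag{2.2}$$
Let $X=\operatorname{diag}x$ and $S=\operatorname{diag}s$. Let $P=P(t)$ be the orthogonal projection onto $X^{-1}W$. Then $Q=I-P$ projects onto $XW^\perp=S^{-1}W^\perp$. From (2.2),
$$P(tx)=Pe,\qquad t\dot x=-XPe,\qquad t\dot s=-SQe.\tag{2.3}$$
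The model is symmetric under exchanging $(x,W,m,P)$ with $(s,W^\perp,d,Q)$. Put $t_*=n^{4K+17}$.

**Theorem 2.1.** *There is a number $\Lambda$ with $\log t_*\le\Lambda\lesssim1$ such that, outside a negligible event, there are norms $\|\cdot\|_t$ on $R^n$, depending on $A$, with the following properties. For all $f,g$ and $1\le t\le t'\le t_*$,*
$$\|f\|_\infty\le\|f\|_t,\qquad\|e\|_t=1,\qquad\|fg\|_t\le\|f\|_t\|g\|_t,\tag{2.4}$$
$$\|P(t)f\|_t\le\Lambda\|f\|_t,\qquad\|f\,x(t')/x(t)\|_{t'}\le\Lambda\|f\|_t,\tag{2.5}$$
$$e^TP(t)e\ge n/\Lambda.\tag{2.6}$$

The proof requires five lemmas. In the first three, $t>1$ is fixed. The vectors $p=x-e$ and $r=e-s$ are orthogonal and almost surely nonzero. Define
$$a_1=\frac{\sqrt m}{|p|},\quad a_2=\frac{\sqrt d}{|r|},\quad Z=a_1p+a_2r,\quad\pi_j=\frac{a_1x_j}{a_1x_j+a_2s_j},\quad\Sigma=\sum_j\min(\pi_j,1-\pi_j).$$
Let $F=\{p,r\}^\perp$. The subspaces with central point $x$ are those with $p\in W\subset r^\perp$. Let $\nu_x$ be the uniform law on this fibre.

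**Lemma 2.2.** (a) *For every event $\mathcal E$, $\Pr(\mathcal E\mid x)\le n\,\nu_x(\mathcal E)^{1/2}$.*

(b) *$Z$ determines $x$. Its density with respect to the uniform law on the sphere $|Z|=\sqrt n$ is at most $n^C$. The density is at most $\exp(-\gamma\log^2n)$ wherever the inequality*
$$\Big|\sum_j\pi_j-m\Big|\le\Sigma+\log^2n\tag{2.7}$$
*fails.*

*Proof.* Suppose that $(p,r)$ and $(p',r')$ give the same $Z$. Then $a_2r^Tp'=\sqrt m|p'|-a_1p^Tp'\ge0$, and likewise $r'^Tp\ge0$. Hence $(p-p')^T(r-r')\le0$. As $r_j$ is strictly increasing in $p_j$, we get $p=p'$.

We apply the coarea formula to $W\mapsto Z/\sqrt n$. Put $\hat p=p/|p|$, $\hat r=r/|r|$ and $\Gamma=\operatorname{diag}(s/x)$, so that $dr=\Gamma\,dx$. Compress $\Gamma$ to $r^\perp$ and take the Schur complement of the entry $\hat p^T\Gamma\hat p$. This gives a positive definite operator $\bar\Gamma$ on $F$, with eigenvalues $\lambda_j$.

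Tangent vectors to the hypersurface $p^Tr=0$ satisfy $r^Tdx+p^T\Gamma dx=0$. They are parametrized by $u_0=\hat r^Tdx$ and $u=(dx)_F$, and
$$\hat r^Td\hat p=-\hat p^Td\hat r=\frac{u_0}{|p|},\qquad(d\hat p)_F=\frac u{|p|},\qquad(d\hat r)_F=\frac{\bar\Gamma u}{|r|}+(\text{a term proportional to }u_0).$$
In these coordinates $Z/\sqrt n$ has Jacobian $|p|^{-1}\det\big((a_1I+a_2\bar\Gamma)/\sqrt n\big)$.

A tangent vector to the Grassmannian is a linear map $T:W\to W^\perp$, with the Frobenius metric. Here $T\hat p$ is the $W^\perp$-component of $d\hat p$, and $-T^*\hat r$ is the $W$-component of $d\hat r$. So orthonormal coordinates normal to the fibre are $\hat r^Td\hat p$, $(d\hat p)_{F\cap W^\perp}$ and $(d\hat r)_{F\cap W}$. Their Jacobian is $|p|^{-m}|r|^{1-d}\mathcal J(W)$, where $\mathcal J$ is the determinant of the compression of $\bar\Gamma$ to $F\cap W$. Consequently, given $x$, $W$ has density $\mathcal J/E\mathcal J$ with respect to $\nu_x$, where $E$ denotes expectation under $\nu_x$.

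Let $U$ be an orthonormal basis of $F\cap W$, written in an eigenbasis of $\bar\Gamma$. The Cauchy–Binet formula gives
$$\mathcal J=\sum_{|I|=d-1}\det(U_I)^2\prod_{j\in I}\lambda_j,\qquad E\det(U_I)^2=\binom{n-2}{d-1}^{-1}.$$
A Gaussian minor of order $d-1$ is distributed as $\det U_I$ times an independent factor. Its square is a product of independent $\chi^2_k$ variables, $k<d$. Thus
$$\frac{E\det(U_I)^4}{(E\det(U_I)^2)^2}\le\prod_{k<d}(1+2/k)\le n^2.$$
By convexity $E\mathcal J^2\le n^2(E\mathcal J)^2$, and (a) follows from the Cauchy–Schwarz inequality.

Let $o_k$ be the area of the unit sphere in $R^k$. The volume of the fibre divided by that of the Grassmannian is $o_mo_d/(o_no_{n-1})$. Hence the density of $Z$ on its range is
$$\frac{o_mo_d}{o_{n-1}\binom{n-2}{d-1}(m/n)^{(m-1)/2}(d/n)^{(d-1)/2}}\,\Pr(Y=d-1),$$
where $Y$ is a sum of independent Bernoulli variables with parameters $a_2\lambda_j/(a_1+a_2\lambda_j)$. By Stirling's formula the fraction is at most $n^C$.

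The $\lambda_j$ arise from the numbers $s_j/x_j$ by two interlacing steps. So the mean of $Y$ is within 2 of $\sum(1-\pi_j)$, and its variance is at most $\Sigma+4$. Bernstein's inequality completes the proof of (b). ∎

When $\mu\le\log^{-6}n$, we order the coordinates so that $x_1\ge\dots\ge x_n$, and put
$$N=\lceil(n\sqrt\mu+\log^4n)\log n\rceil,\qquad\psi_j=1+|j-m|/N.$$
Then $n\delta\le N\lesssim n\delta$, $N=o(n)$ and $\sum_j1/\psi_j\lesssim N$.

**Lemma 2.3.** *Outside a negligible event,*
$$\|\hat p\|_\infty+\|\hat r\|_\infty\lesssim n^{-1/2},\qquad\|x\|_\infty+\|s\|_\infty\lesssim1,\tag{2.8}$$
*and, if $\mu\le\log^{-6}n$,*
$$x_j\ge\gamma\psi_jN/n\quad(j\le m-N),\qquad s_j\ge\gamma\psi_jN/n\quad(j>m+N),\tag{2.9}$$
$$x_j\lesssim\delta/\psi_j\quad(j>m-3N),\qquad s_j\lesssim\delta/\psi_j\quad(j\le m+3N).\tag{2.10}$$
*We call such a point $x$ regular.*

*Proof.* By Lemma 2.2(b) and Chernoff's bound for Gaussian samples, we may assume (2.7) and the following.

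- $\|Z\|_\infty\le\log n$.
- Every interval of length $l$ contains at most $C(nl+\log^2n)$ components of $Z$.
- In a fixed bounded range, every interval of length $l\ge n^{-1}\log^2n$ contains at least $\gamma nl$ components.

Both $a_1p_j$ and $a_2r_j$ increase with $x_j$, so $a_1|p_j-p_k|\le|Z_j-Z_k|$. Since $|a_1p|^2=m$, it follows that $\|a_1p\|_\infty\le3\log n$. The relation $p^Tr=0$ gives $e^T(x+s)=n(1+\mu)$, so $\|p\|_1\le3n$. Therefore $m\le9a_1n\log n$. The same holds for $r$. This proves (2.8), and also $a_1,a_2\gtrsim1$.

Let $\mu\le\log^{-6}n$. Put $\xi_j=a_1x_j-a_2s_j=Z_j+a_1-a_2$, and let $m_+$ count the positive $\xi_j$. Then
$$\min(\pi_j,1-\pi_j)\le a_1a_2\mu/\xi_j^2,\qquad|m_+-m|\le2\Sigma+\log^2n.\tag{2.11}$$
For each $j$, one of $x_j,s_j$ is at most $1/2$. Hence $|p|^2+|r|^2\ge n/4$ and $\min(a_1,a_2)\le3$.

Suppose that $D=|a_1-a_2|\ge1$. All but $4n/D^2$ of the $\xi_j$ have the same sign and modulus at least $D/2$. Thus $\Sigma\le Cn/D$, and (2.11) forces $D\le C$. So $a_1,a_2\le C$ in every case. Summing the first inequality in (2.11) over dyadic intervals now gives $\Sigma\le C(n\sqrt\mu+\log^2n)$, whence $|m_+-m|\le N/2$.

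For $j\le m-N$, the interval $(0,\xi_j]$ contains at least $(m-j)/2$ of the $\xi$'s. Hence $a_1x_j\ge\xi_j\ge\gamma(m-j)/n$. For $j>m-3N$, the interval $(0,\xi_j)$ contains at most $4N$ of them. Hence $\xi_j\le CN/n$, and $a_1x_j\le\max(\xi_j,0)+\sqrt{a_1a_2\mu}\lesssim\delta$. Symmetry and $x_js_j=\mu\le\delta^2$ give (2.9) and (2.10). ∎

We use two standard facts about a matrix $G$ with independent standard normal entries [19; 20, §10].

(G1) If $G$ is $q\times k$ and $M$ is fixed, each of the bounds $\|GM\|\le\|M\|_F+(\sqrt q+u)\|M\|$ and $\sigma_{\min}(G)\ge\sqrt q-\sqrt k-u$ fails with probability at most $\exp(-u^2/2)$.

(G2) If $G$ is $k\times(k+N)$ with $N\ge4$, then $\|G^\dagger\|_F\le C\sqrt{k/N}$ and $\|G^\dagger\|\le C\sqrt{k+N}/N$, except with probability $C\exp(-N)$.

**Lemma 2.4.** *Let $x$ be regular. Outside a rare event for $\nu_x$, the following statements and their symmetric versions hold, simultaneously for all $f$ with $\|f\|_\infty\le1$.*

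(a) *$|SQf|\lesssim\delta\sqrt n$.*

(b) *Every column of $QS$ has length $\tilde O(\delta)$.*

(c) *There is a subspace of $W^\perp$, of some dimension $k\ge\log^4n$, on which $|X\eta|\lesssim\delta\sqrt{k/n}\,|\eta|$.*

(d) *If $t>n^2$, then $\|Qf\|_\infty\lesssim1$ and $\|SQf\|_\infty\lesssim\delta$.*

*Proof.* If $\mu>\log^{-6}n$, all claims follow from (2.8), with the whole of $W^\perp$ in (c). Assume otherwise.

Let $G$ be an $m\times n$ Gaussian matrix with row space $\mathcal L$. By invariance under rotations of $F$, we can realize $\nu_x$ as $W^\perp=\operatorname{span}(r)+(\mathcal L\cap p^\perp)$. Put $B=\{1,\dots,m-N\}$ and $I=\{m-N+1,\dots,m+3N\}$. Cut the remaining indices into consecutive groups $R$ of size $N$, the last possibly shorter. We first show that
$$|\eta_R|^2\lesssim\sum_{j\le m+3N}\psi_j\eta_j^2\qquad\text{for all }\eta\in W^\perp\text{ and all groups }R.\tag{2.12}$$

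Let $Y=G_B(G_B^TG_B)^{-1}$, and let $Y_l$ consist of its columns in $B_l=\{j\in B:2^l\le\psi_j<2^{l+1}\}$. Project $G_{B_l}$ onto the orthogonal complement of the other columns of $G_B$, a space of dimension $|B_l|+N$. The pseudoinverse of the result is $Y_l^T$. By (G2), and then (G1) conditionally on $G_B$,
$$\|G_R^TY_l\|+\|G_I^TY_l\|\le C2^{l/2}.\tag{2.13}$$

The vector $\eta'=\eta-G^TY\eta_B$ lies in $\operatorname{span}(r)+\mathcal L$ and vanishes on $B$. Let $O$ be the $m\times(N+1)$ matrix with first column $-Yr_B/|Yr_B|$, followed by an orthonormal basis of $\ker G_B^T$. Then $\eta'$ lies in the range of
$$M=G^TO+\big(r/|Yr_B|,\,0,\dots,0\big).$$
By (2.9), $r_j\ge1/2$ for $j\le m/2$, so $|Yr_B|\ge|r_B|/\|G\|\ge\gamma$. Given $G_B$, the rows of $G^TO$ outside $B$ are standard Gaussian. Hence $\|M_R\|\lesssim\sqrt N$. Projecting the columns of $M_I$ orthogonally to $r_I$ leaves a $(4N-1)\times(N+1)$ Gaussian matrix, so $\sigma_{\min}(M_I)\ge\gamma\sqrt N$. Thus $|\eta'_R|\lesssim|\eta'_I|$. Together with (2.13), this proves (2.12).

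It follows from (2.12) and (2.10) that, for every $w$ in the range of $Q$ and every interval $R$ of at most $N$ indices,
$$|(Sw)_R|^2\lesssim\delta^2\sum_jw_j^2/\psi_j.\tag{2.14}$$
In particular $\|Sw\|_\infty\lesssim\delta|w|$, which is (b).

Now let $v=Pf$ and $w=Qf$. Put $g_j=v_j$ for $j\le m$ and $g_j=w_j$ for $j>m$. The relation $v^Tw=0$ gives $|g|^2=g^Tf\le\|g\|_1$. Since $|w_j|\le1+|g_j|$, (2.14) gives $|(Sw)_R|\lesssim\delta(\sqrt N+|g|)$. Summing over intervals and using (2.9),
$$\sum_{j>m+N}|g_j|\lesssim\sqrt N(\sqrt N+|g|).$$
The symmetric bound holds for $j\le m-N$, and the other indices contribute at most $\sqrt{2N}|g|$. Therefore $|g|\lesssim\sqrt N$ and $|(Sw)_R|\lesssim\delta\sqrt N$. This proves (a). It also proves (d), because $N\lesssim1$ when $t>n^2$.

Finally, for $y\in\ker G_B^T$, (G1) gives $|G^Ty|\ge\gamma\sqrt n|y|$ and $|G_R^Ty|+|G_I^Ty|\le C\sqrt N|y|$. By (2.10), $|XG^Ty|\lesssim\delta\sqrt N|y|$. Imposing also $y\perp Gp$ gives (c) with $k=N-1$. ∎

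Choose a geometric grid in $(1,t_*]$ with at most $n^4$ points, ending at $t_*$, whose ratio and first point are at most $1+n^{-3}$. By (2.3), $|d\log x/d\log t|\le\sqrt n$. So between neighboring grid times, $P$ and $\log x$ change by $O(n^{-5/2})$.

Let $\mathcal G_0$ be the set of $W$ for which the conclusions of Lemmas 2.3 and 2.4 hold at every grid time. Its complement is negligible, by Lemma 2.2(a).

**A coupling.** Fix a grid time $T\le n^2$, a regular point $x=x(T)$, and an index $i$. Let $\zeta$ be the normalized projection of the $i$-th coordinate vector onto $F$. By (2.8), it differs from that coordinate vector by $\tilde O(n^{-1/2})$.

Take independently $W_0\sim\nu_x$ and uniform unit vectors $\zeta_1,\zeta_2$ in $F\cap\zeta^\perp$. For $l=1,2$, put
$$\omega_l=\zeta-\zeta_l,\qquad H_l=I-\omega_l\omega_l^T,\qquad W_l=H_lW_0.$$
The reflections $H_l$ fix $p$ and $r$. So each $W_l$ has law $\nu_x$ and is independent of $(\zeta_1,\zeta_2)$. Given $W_0$, the two copies are independent and identically distributed. Hence, for every set $\mathcal B$,
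$$\Pr(W_1,W_2\in\mathcal B)\ge\nu_x(\mathcal B)^2.\tag{2.15}$$
Subscripts 1 and 2 will refer to these copies, and $\Delta$ denotes the value for $W_1$ minus that for $W_2$.

If a matrix $M$ is determined by one copy, then $|M\zeta_k|\le\|M\|_Fn^{-1/2}\log^2n$ outside a rare event. We use this polynomially many times at most, and so omit the exceptional events in the next three estimates. For a vector $y$ determined by one copy,
$$\omega_k^Ty=y_i+\tilde O(|y|/\sqrt n).\tag{2.16}$$
If $W_1\in\mathcal G_0$, then at each grid time $t\le T$ we have $\delta\le2\sqrt\mu$, and Lemma 2.4(b) gives
$$\sqrt\mu\,|Q_1X_1^{-1}\omega_k|+\sqrt\mu\,|P_1S_1^{-1}\omega_k|\lesssim1.\tag{2.17}$$
The map $H_1H_2$ sends $W_2$ to $W_1$ and $W_2^\perp$ to $W_1^\perp$. It moves a vector $y$ by a combination of $\omega_1,\omega_2$ with coefficients $O(\max_k|\omega_k^Ty|)$. Thus, for $y\in W_2$ and $\eta\in W_2^\perp$ determined by $W_2$,
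$$|Q_1X_1^{-1}y|\lesssim\|y\|_\infty/\sqrt\mu,\qquad|P_1S_1^{-1}\eta|\lesssim\|\eta\|_\infty/\sqrt\mu.\tag{2.18}$$

**Lemma 2.5.** *There is $L_1\lesssim1$ with the following property. Let $T\le n^2$ be a grid time, let $\mathcal A\subset\mathcal G_0$, and let $f(W)$ satisfy $\|f\|_\infty\le1$ on $\mathcal A$. Suppose that the event $\{W_1,W_2\in\mathcal A,\ |\Delta f|>1\}$ is rare, uniformly in regular $x$ and in $i$. Then it is rare that $W\in\mathcal A$ and, at time $T$,*
$$\|XPf\|_\infty+\|SQf\|_\infty>L_1\sqrt\mu.$$

*Proof.* Fix $x$ and $i$. Put $v=Pf$, $w=Qf$, $y=Xv/\sqrt\mu$ and $\eta=Sw/\sqrt\mu$. On $\mathcal A$, Lemma 2.4(a) gives $|y|+|\eta|\lesssim\sqrt n$. Partition $\mathcal A$ into at most $n^2$ cells, according to the unit square that contains the $i$-th components of $y$ and $\eta$.

Suppose that $W_1,W_2$ lie in one cell and that no rare event occurs. Let $(a,a')$ be these components for $W_1$, and put $m_0=1+|a|+|a'|$. Note that $aa'=v_i(f_i-v_i)\le1/4$. By (2.16), for all $k,l$,
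$$\omega_k^Ty_l=a+\tilde O(1),\qquad\omega_k^T\eta_l=a'+\tilde O(1).$$
Write $o$ for any combination of $\omega_1,\omega_2$ with coefficients $\tilde O(1)$, and put $\tau=\omega_2-\omega_1$. Then
$$H_1y_1-H_2y_2=\Delta y+a\tau+o\in W_0,\qquad H_1\eta_1-H_2\eta_2=\Delta\eta+a'\tau+o\in W_0^\perp.$$
These vectors are orthogonal. Moreover, $\omega_k^T\Delta y$ and $\omega_k^T\Delta\eta$ are $\tilde O(1)$, and $\Delta y^T\Delta\eta=\Delta v^T\Delta f-|\Delta v|^2$. Hence
$$|\Delta v|^2=\Delta v^T\Delta f+aa'|\tau|^2+\tilde O(m_0).$$
Since $|\Delta f|\le1$, we obtain
$$|\Delta v|+|\Delta w|\lesssim\sqrt{m_0}.\tag{2.19}$$

We next bound the left side from below. We have $\omega_1^T\omega_2=1+\tilde O(n^{-1/2})$ and $|a|\lesssim\sqrt n$, so $H_1H_2y_2=y_2-a\omega_2+o$. Thus $\Delta y+a\omega_2+o\in W_1$. Applying $\sqrt\mu\,Q_1X^{-1}$ and (2.17) gives
$$|a|\sqrt\mu\,|Q_1X^{-1}\omega_2|\lesssim|\Delta v|+1.$$
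Intersect the subspace of Lemma 2.4(c) for $W_1$ with $F\cap\zeta^\perp$. The intersection has dimension at least $k-3$. Outside a rare event, the projection $z$ of $\omega_2$ onto it has $|z|^2\ge k/(4n)$. Therefore
$$\sqrt\mu\,|Q_1X^{-1}\omega_2|\ge\sqrt\mu\,|z|^2/|Xz|\gtrsim1.$$
So $|a|\lesssim|\Delta v|+1$, and symmetrically $|a'|\lesssim|\Delta w|+1$. With (2.19), this gives $m_0\lesssim1$.

By (2.15), every cell on which $|y_i|+|\eta_i|$ exceeds a suitable power of $\log n$ is therefore rare for $\nu_x$. Sum over the cells and over $i$, and apply Lemma 2.2(a). ∎

**Lemma 2.6.** *There is a set $\mathcal G_1\subset\mathcal G_0$, with negligible complement, on which all grid times $t\le t'$ satisfy*
$$\|x(t)-x(t')\|_\infty+\|s(t)-s(t')\|_\infty\lesssim\delta(t),\qquad\|x(t')/x(t)\|_\infty\lesssim1.\tag{2.20}$$

*Proof.* Apply Lemma 2.5 with $f=e$ at grid times up to $n^2$, and Lemma 2.4(d) at later ones. This gives $\|XPe\|_\infty+\|SQe\|_\infty\lesssim\delta$ on the grid, and hence between grid times. Integrating (2.3) proves the first bound.

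If $t\le n^2$, write that bound as $L'\sqrt\mu$ with $L'\lesssim1$. If $x_j(t)\ge\sqrt\mu/(2L')$, the second bound follows at once. Otherwise $s_j(t')\ge s_j(t)/2$, so $x_j(t')\le2x_j(t)$.

If $t>n^2$, put $\rho=x(t')/x(t)$ and $\sigma=s(t')/s(t)$. Then $\rho_j\sigma_j\le1$, and orthogonality gives $\sum_j(1-\rho_j)(1-\sigma_j)=0$. A positive term is at most $\min(1,|1-\rho_j|,|1-\sigma_j|)\lesssim1/\psi_j$, by (2.9) and the first bound. So the positive terms total $\tilde O(N)=\tilde O(1)$. A term with $\rho_j\ge2$ is at most $-(\rho_j-1)/2$. Hence $\rho_j\lesssim1$. ∎

**Proof of Theorem 2.1.** We define *expressions* at a grid time $t$, and their *sizes*, recursively. Each is a vector depending on $W$.

1. The vector $e$ is an expression of size 0.
2. The product of two expressions of positive size at time $t$ is an expression, and the sizes add.
3. If $g$ is an expression at time $t$, so is the *projection* $P(t)g$, with size one larger.
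4. If $g$ is an expression at a time $t'\le t$, the *transport* $g\,x(t)/x(t')$ is an expression at time $t$, with size one larger.

Put $J=2\lceil\log_2n\rceil$. There are $\exp(O(\log^2n))$ expressions of size at most $J$.

Let $L_0\lesssim1$ bound, on $\mathcal G_1$, the ratios in (2.20) and the maximum-norm operator norm of $P(t)$ at grid times $t>n^2$. Put $L=2JL_0L_1L_2$, where $L_2\lesssim1$ is specified below and all three factors are at least 1. Call a projection $P(t)g$ of size $\sigma$, with $t\le n^2$, *tame* if
$$\|XPg\|_\infty+\|SQg\|_\infty\le\tfrac12L^\sigma\sqrt\mu.$$
For each $j$, one of $x_j,s_j$ is at least $\sqrt\mu$. So, by induction, an expression of size $\sigma$ has maximum norm at most $L^\sigma$ on $\mathcal G_1$, provided that all projections at times up to $n^2$ occurring in it are tame.

*Step 1: comparison of two copies.* Fix an expression $g$ of size less than $J$ at a time $T\le n^2$. Let $\mathcal A$ be the subset of $\mathcal G_1$ on which all projections in $g$ are tame. We claim that, outside a rare event, $W_1,W_2\in\mathcal A$ implies
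$$|\Delta h|\le\sigma L_2L^\sigma\tag{2.21}$$
for every subexpression $h$ of $g$, where $\sigma$ is the size of $h$.

For a grid time $t\le T$, put $\rho=x_2(t)/x_1(t)=s_1(t)/s_2(t)$. The two paths agree at $T$. By (2.20), their $x$-coordinates and their $s$-coordinates at $t$ differ by $\tilde O(\sqrt\mu)$.

This gives $\rho_j\lesssim1$ immediately if the $j$-th component of $x_1$ or of $s_2$ is at least $\sqrt\mu$. Otherwise the $j$-th components of $x_2$ and $s_1$ are both $\tilde O(\sqrt\mu)$, and $\rho=x_2s_1/\mu$ gives the same bound. Likewise $1/\rho_j\lesssim1$.

Apply (2.18) to $x_2(t)-x(T)$ and $s_2(t)-s(T)$. Since $x_1(t)-x(T)\in W_1$ and $s_1(t)-s(T)\in W_1^\perp$, we obtain
$$|Q_1(\rho-e)|+|P_1(1/\rho-e)|\lesssim1.$$
Hence
$$|\rho-e|^2\lesssim-(\rho-e)^T(1/\rho-e)\lesssim|\rho-e|,$$
and therefore
$$|\rho-e|+|1/\rho-e|+|\log\rho|\lesssim1.\tag{2.22}$$

We prove (2.21) by induction. It passes to products by the product rule. For a transport of $h'$, (2.20) and (2.22) give $|\Delta h|\le L_0|\Delta h'|+\tilde O(L^{\sigma-1})$.

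For a projection $h=P(t)h'$, put $v=P_2h'_2$ and $w=Q_2h'_2$. Tameness and (2.18), applied to $X_2v$ and $S_2w$, give $|Q_1(\rho v)|+|P_1(w/\rho)|\lesssim L^\sigma$. Since $\|v\|_\infty,\|w\|_\infty\le2L^\sigma$, (2.22) allows us to delete $\rho$. Now
$$\Delta h=P_1\Delta h'+P_1w-Q_1v,$$
so $|\Delta h|\le|\Delta h'|+\tilde O(L^\sigma)$. None of the implied factors depends on $L$. Choosing $L_2$ larger than all of them proves (2.21).

*Step 2: tameness.* If $g$ has size $\sigma-1$, then Lemma 2.5 applies to $f=g/(JL_2L^{\sigma-1})$. By the choice of $L$, it is rare that $W\in\mathcal A$ while $P(T)g$ is not tame. We take a union bound over the possible non-tame projections of least size. Outside a negligible event, every expression of size $\sigma\le J$ then has maximum norm at most $L^\sigma$.

*Step 3: the norms.* Normalize each expression of size $\sigma$ by dividing it by $(2L)^\sigma$. For $\sigma\le J$ its maximum norm is now at most $2^{-\sigma}$. For $J/2\le\sigma\le J$ its Euclidean norm is therefore at most 1.

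The Euclidean bound extends to all $\sigma>J$ by induction. Indeed, a product has a factor of size at least $J/2$, while projections and transports have Euclidean operator norm at most $L$. Thus all normalized expressions lie in $[-1,1]^n$.

Let the unit ball of $\|\cdot\|_t$ be the closed symmetric convex hull of the Euclidean unit ball and the normalized expressions at time $t$. Checking on these generators gives (2.4), and (2.5) with constant $2L$. We also have $\|f\|_t\le|f|$.

At a time off the grid, use the norm of the next grid time. The additional errors in (2.5) have Euclidean norm $O(Ln^{-2})\|f\|_\infty$, so the constant $3L$ suffices.

Finally, by (2.3),
$$(e^TPe)^{1/2}=|Pe|=\max_{0\ne y\in W}\frac{e^Ty}{|Sy|}\ge\frac{|\operatorname{proj}_We|}{\|s\|_\infty}.$$
Outside a negligible event $|\operatorname{proj}_We|^2\ge d/2$. With (2.8), this gives (2.6) after enlarging $\Lambda$. ∎

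## § 3. The Algorithm and Its Convergence

We write Wei's iteration as follows.

**Algorithm A.** Start with $x^0=e$ and $k=0$.

(1) With $D_k=\operatorname{diag}x^k$, compute the quasi-Lagrange multipliers
$$\bar v^k=c-A^T(AD_k^2A^T)^{-1}AD_k^2c.$$

(2) Put $\theta_k=\alpha/\max_j(x_j^k\bar v_j^k)$, $w^k=\theta_kx^k\bar v^k$ and $x^{k+1}=x^k(e-w^k)$. Increase $k$ and return to (1).

For the analysis only, define $t_0=1$ and $t_{k+1}=t_k+\theta_k$.

**Theorem 3.1.** *Suppose that (2.4)–(2.6) hold and $0<\alpha\le\Lambda^{-9}/2560$. As long as $t_k\le t_*$, the iteration is well defined and*
$$x^k\ge\tfrac12x(t_k),\qquad\|t_kx^k\bar v^k\|_\infty\le2\Lambda,\qquad1+\frac\alpha{2\Lambda}\le\frac{t_{k+1}}{t_k}\le2.\tag{3.1}$$
*In particular, $t_*/2\le t_k\le t_*$ for some $k\le4\Lambda^2/\alpha$.*

*Proof.* We have $\bar v^k-e\in W^\perp$ and
$$\frac1{x^{k+1}}-\frac1{x^k}=\theta_k\bar v^k+\frac{(w^k)^2}{x^k(e-w^k)}.$$
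Hence
$$\frac1{x^k}-z^k-t_ke\in W^\perp,\qquad\text{where }z^k=\sum_{j<k}\frac{(w^j)^2}{x^j(e-w^j)}.\tag{3.2}$$
By strict monotonicity of $x\mapsto1/x$, only one positive point of $e+W$ satisfies (3.2) for given $z^k,t_k$.

We prove by induction that
$$\|x(t_k)z^k\|_{t_k}\le1/(40\Lambda^4).\tag{3.3}$$
This holds for $k=0$. Assume it for $k$, and evaluate $x$, $P$, $Q$ and the norm at $t_k$.

By (2.4), $\|1/(e+a)\|\le2$ whenever $\|a\|\le1/2$. So the map
$$a\mapsto P\big(a^2/(e+a)-xz^k\big)$$
sends the ball $\|a\|\le1/(20\Lambda^3)$ into itself, and has a fixed point $a$ there. By (2.3), the positive feasible point $x(e+a)$ satisfies (3.2). Therefore $x^k=x(e+a)$.

Put $u=t_kx^k\bar v^k$. Since $(x^k)^2\bar v^k\in W$, we have $Q((e+a)u)=0$. Also $P(u/(e+a))=Pe$. These two relations give
$$u-Pe=P\big(au/(e+a)\big)-Q(au).$$
Thus $\|u-Pe\|\le\|u\|/(5\Lambda^2)$. It follows that $\|u\|\le2\Lambda$ and $\|u-Pe\|\le2/(5\Lambda)$. By (2.6),
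$$1/(2\Lambda)\le\max_ju_j\le2\Lambda.$$
Hence $h_k=\theta_k/t_k=\alpha/\max_ju_j$ lies in $[\alpha/(2\Lambda),2\Lambda\alpha]$. This proves (3.1).

Since $w^k=h_ku$ has norm at most $1/2$, we also get
$$\Big\|\frac{x(t_k)(w^k)^2}{x^k(e-w^k)}\Big\|_{t_k}\le4(2\Lambda h_k)^2\le32\Lambda^3\alpha h_k.$$
If $t_{k+1}\le t_*$, transport each of these terms directly to $t_{k+1}$ by (2.5). Because $\sum_{j\le k}h_j\le2\log t_{k+1}\le2\Lambda$, we obtain
$$\|x(t_{k+1})z^{k+1}\|_{t_{k+1}}\le64\Lambda^5\alpha\le1/(40\Lambda^4).$$
This completes the induction. For the final assertion, take the last $k$ with $t_k\le t_*$. ∎

## § 4. An Exact Solution of the Random LP Problem

Wei's Algorithm A′ stops when exactly $m$ multipliers have modulus below a tolerance and the others exceed it. We select the same indices without a tolerance, and verify the result.

**Algorithm A″.** Run Algorithm A, inserting the following test after step (1).

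Let $\beta$ index the $m$ smallest numbers $|\bar v_j^k|$. If $A_\beta$ is nonsingular, solve
$$A_\beta x_\beta=b,\qquad A_\beta^Ty=c_\beta.$$
If $x_\beta\ge0$ and $c-A^Ty\ge0$, set the other components of $x$ to zero and stop with $(x,y)$.

Any output is exactly optimal, by complementary slackness. On any problem satisfying Wei's hypotheses, and for every $\alpha\in(0,1)$, his Corollary 4.3 shows that this test eventually succeeds. So his conclusion is retained. For the random problem we need one more estimate.

**Lemma 4.1.** *Put $\varepsilon=n^{-K-3}$. With probability $1-O(n^{-K-1})$, problem (2.1) has a unique optimal basis $B$, its primal solution $x^*$ and dual slack $s^*$ satisfy $x_B^*\ge\varepsilon e$ and $s_{B^c}^*\ge\varepsilon e$, and*
$$|\eta|\le n^{2K+8}|\eta_B|\qquad\text{for all }\eta\in W^\perp.\tag{4.1}$$

*Proof.* For an $m$-set $B$, put $T=A_B^{-1}A_{B^c}$. The basic variables are $e+Te$, and the reduced costs are $e-T^Te$. Let $O_B^\varepsilon$ be the event that all of these are at least $\varepsilon$.

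Multiplying $A_{B^c}$ by $1-\varepsilon$ maps $O_B^0$ onto $O_B^\varepsilon$ and does not decrease the Gaussian density. So $\Pr(O_B^\varepsilon)\ge(1-\varepsilon)^{md}\Pr(O_B^0)$. The events $O_B^\varepsilon$ are disjoint. The events $O_B^0$ cover almost every instance, because the problem is feasible and its objective is nonnegative. Hence some $O_B^\varepsilon$ occurs with probability at least $1-md\varepsilon$.

On that event, $(x(t)-x^*)^T(s(t)-s^*)=0$ gives $x(t)^Ts^*+s(t)^Tx^*=n/t$. Therefore
$$x_j(t)\ge\varepsilon/n\quad(j\in B),\qquad x_j(t)\le n/(t\varepsilon)\quad(j\notin B).\tag{4.2}$$
In particular, $B$ indexes the $m$ largest components of $x(t_*)$.

It remains to prove (4.1) for this set of indices, conditionally on a regular $x=x(t_*)$. Under $\nu_x$, $W^\perp$ is the row space of a matrix $M$ with rows $r$ and $(I-\hat p\hat p^T)g_l$, $l<m$, where the $g_l$ are independent standard Gaussian vectors.

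Restricted to $B$, the random rows have covariance $V=I-\hat p_B\hat p_B^T$. Its least eigenvalue is $|\hat p_{B^c}|^2\gtrsim1$, by (2.8) and (2.10). The matrix $M_BV^{-1/2}$ has one fixed row of length at least $|r_B|\ge1$, and $m-1$ standard Gaussian rows.

For any $\varepsilon'>0$, each row of this matrix is at distance at least $\varepsilon'/\sqrt n$ from the span of the others, except with probability $C\varepsilon'$. If this holds for all rows, its least singular value is at least $\varepsilon'/n$. Thus $\sigma_{\min}(M_B)\gtrsim\varepsilon'/n$, while $\|M\|\lesssim\sqrt n$ outside a rare event.

Taking $\varepsilon'=n^{-2K-6}$ gives (4.1), except with $\nu_x$-probability $O(n^{-2K-5})$. Lemma 2.2(a) completes the proof. ∎

**Theorem 4.2.** *For every $\kappa\in(0,1/2]$ and integer $K\ge1$, there are $C$ and $n_0$ such that the following holds. Let $n\ge n_0$ and $\kappa n\le m\le(1-\kappa)n$. Let $A$ be an $m\times n$ standard Gaussian matrix, $b=Ae$, $c=e$ and $x^0=e$. With probability at least $1-n^{-K}$, simultaneously for all $\alpha\in(0,\log^{-C}n]$, Algorithm A″ returns the exact primal and dual optimal solutions within $\alpha^{-1}\log^Cn$ iterations.*

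*Proof.* The conclusions of Theorem 2.1 and Lemma 4.1 hold together with probability at least $1-n^{-K}$, and neither involves $\alpha$. Choose $C$ so that $\log^Cn\ge2560\Lambda^9$.

By Theorem 3.1, unless the algorithm has already stopped, it reaches an index $k\le4\Lambda^2/\alpha$ with $t_*/2\le t_k\le t_*$. For $j\in B$, (3.1) and (4.2) give
$$|\bar v_j^k|\le\frac{2\Lambda}{t_kx_j^k}\le\frac{8\Lambda n}{t_*\varepsilon}.$$
The vector $\bar v^k-s^*$ lies in $W^\perp$, and $s_B^*=0$. By (4.1) and $t_*=n^{4K+17}$,
$$|\bar v^k-s^*|\le n^{2K+8}\sqrt n\,\frac{8\Lambda n}{t_*\varepsilon}<\frac\varepsilon2.$$
Thus $|\bar v_j^k|<\varepsilon/2$ on $B$, and $\bar v_j^k>\varepsilon/2$ off $B$. The test selects $\beta=B$ and succeeds. ∎

With $\alpha=\log^{-C}n$, the exact solution is obtained from $O(\log^{2C}n)$ linear systems. We have not tried to minimize $C$. The smallness of $\alpha$ is used in (3.3), and our argument does not decide whether a similar bound holds for a fixed fraction such as $2/3$.
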